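# The Price of Forgetting in Finite-Memory Learning for Markov Decision Processes with Long-Run Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-memory strategy can learn a near-optimal mean payoff almost surely by periodically forgetting what it has learnt. We determine what this forgetting costs. Suppose a strategy has $m$ memory elements, may retain only one of $k$ elements between episodes, and may incur a start-up regret $\tau\ge m^5$. Firstly, in every non-trivial learning problem on strongly connected MDPs, the least possible loss is $\Theta\big(1/m+(mk^2\log^2\tau)^{-1/3}\big)$, provided that $k$ is large enough to name an optimal policy. Secondly, the proviso is sharp: for noisy or unknown topologies, retaining one element fewer gives loss $\Theta(m^{-1/3})$, the same as forgetting everything.

## 1 INTRODUCTION

**Markov decision processes** (MDPs) with the long-run average reward, or mean payoff, model systems that have to perform well indefinitely (Puterman, 2005). If the transition probabilities are unknown, a controller must learn while it acts, and a physical controller must do so with finitely many memory elements.

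**Forgetfulness** was introduced for this purpose by Křetínský, Michel, Michel and Pérez (2020). Their strategy runs in episodes of a fixed length. In each episode it estimates the MDP, exploits the estimate, and then erases it. No unlucky estimate survives, so the mean payoff is $\varepsilon$-optimal with probability one. They also give an example in which no finite-memory strategy is exactly optimal.

**The price of forgetting** is the subject of this paper. Does a strategy that forgets on schedule need more memory than one that does not? If so, what is worth keeping?

Call a strategy *$k$-forgetful* if between episodes its memory is always one of $k$ elements. Then $k=1$ is the original gadget, and $k=m$ covers every strategy with $m$ memory elements. Let $\mathbf{Loss}(m,k,\tau)$ be the least almost-sure loss of such a strategy when its start-up regret is at most $\tau$. Let $N$ be the number of policies needed to have an optimal one for every MDP under consideration.

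**Our contributions** are the following. They hold for all $m^5\le\tau\le\infty$.

- For every non-trivial learning problem and all $N\le k\le m$, we prove (Theorems 2 and 4)
$$\mathbf{Loss}(m,k,\tau)=\Theta\Big(\frac1m+\frac1{(m\,k^2\log^2\tau)^{1/3}}\Big).\tag{1}$$
Thus loss $\varepsilon$ takes $\Theta(1/\varepsilon)$ memory elements in general. A forgetful strategy can match this exactly when $k\log\tau=\Omega(m)$.
- For noisy or unknown topologies and all $k<N$, we prove $\mathbf{Loss}(m,k,\tau)=\Theta(m^{-1/3})$ (Theorems 1 and 5). Given unlimited time, the memory needed therefore drops from $\Theta(\varepsilon^{-3})$ to $\Theta(\varepsilon^{-1})$ between $k=N-1$ and $k=N$.
- We develop two tools. One bounds the sensitivity of a Markov chain in terms of the number of states needed to meet all its cycles (Theorem 3). The other compares the mean payoffs of two policies without bias in a bounded number of steps, from any state (Lemma 2).

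**Related work.** Křetínský et al. (2018) give finite-memory learners with PAC guarantees, and Křetínský et al. (2020) make the guarantee almost sure. Neither paper determines how much memory is needed.

Finite-memory testing and two-armed bandits were studied by Hellman and Cover (1970) and Cover and Hellman (1970); see Berg et al. (2023) for a survey. In those settings their bounds correspond to the term $1/m$. We borrow their idea of a counter that is entered only rarely. Switching after a long run of one outcome goes back to Robbins (1956).

The exponent $1/3$ has appeared for acyclic computations. Braverman et al. (2021) show that $t^{-1/3}$ is the critical bias for a branching program of small width that reads $t$ coin tosses. Our Lemma 4 adapts the comparison of spread and second moment by which Paterson et al. (2009) bound the overhang of a stack of blocks.

Forgetful strategies are not acyclic: they carry information through unboundedly many episodes, both in their memory and in the state of the MDP. For chains with cycles, the standard structure-free perturbation bound is linear in the number of states (O'Cinneide, 1993). Theorem 3 covers the range between these two regimes.

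## 2 PRELIMINARIES

### 2.1 MARKOV DECISION PROCESSES

An MDP $\mathcal M=(Q,q_0,A,P,R)$ has $n=|Q|$ states, non-empty sets $A(q)$ of available actions, transition probabilities $P(q'|q,a)$ and rewards $R(q,a,q')\in[0,1]\cap\mathbb Q$. Its *topology* is $\mathrm{supp}(P)$. The mean payoff $\mathbf{MP}$ of a run is the limit inferior of its average rewards, and $\mathbf{Val}$ is the largest expected mean payoff.

**Policies** are memoryless deterministic strategies. A policy $\pi$ is *unichain* if it induces a single recurrent class. Its mean payoff is then a constant $g_\pi$. We use three standard facts about strongly connected MDPs (Puterman, 2005, Chapters 8–9).

- **(F1)** Some unichain policy has $g_\pi=\mathbf{Val}$.
- **(F2)** There is $b:Q\to\mathbb R$ with $\sum_{q'}P(q'|q,a)\big(R(q,a,q')+b(q')\big)\le \mathbf{Val}+b(q)$ for all $q$ and $a\in A(q)$.
- **(F3)** If a unichain $\pi$ is followed until a bounded stopping time $t$, the expected total reward is at least $g_\pi\mathrm E[t]-C$. Here $C$ depends only on $n$ and a lower bound on the nonzero probabilities.

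**Finite-memory strategies** are stochastic Mealy machines, as in Křetínský et al. (2020). The next action is drawn from a distribution determined by the memory element and the state. The memory is then updated deterministically from these two, the action and the reward.

The reachable pairs of a memory element and a state are called *configurations*, and they form a finite Markov chain. Almost every run enters a recurrent class of this chain, and its mean payoff is the stationary average reward of that class.

### 2.2 ASSUMPTIONS

The learner knows $Q$, the sets $A(q)$, a rational $\mathbf p_{\min}>0$, modal bounds $\underline T\subseteq\overline T$, and a finite set of possible reward functions. This set might be a single known function, or all functions with values in $\{0,1\}$.

The *class* $\mathfrak M$ consists of all strongly connected MDPs that have one of these reward functions, satisfy $\underline T\subseteq\mathrm{supp}(P)\subseteq\overline T$, and have all nonzero probabilities at least $\mathbf p_{\min}$.

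We assume that $\mathfrak M$ is *non-trivial*: for some topology and reward function in the class, no single unichain policy is optimal for all admissible probabilities. We fix a smallest set $\Pi$ of policies that contains an optimal unichain policy for every MDP in $\mathfrak M$, and put $N=|\Pi|$.

The constants in $O$, $\Omega$ and $\Theta$, and the generic constant $c>0$, depend only on $\mathfrak M$. We take $m$ to be sufficiently large.

### 2.3 PROBLEM STATEMENT

**Definition 1.** *A finite-memory strategy is* $k$-forgetful *if there are an episode length $\ell\ge1$ and a set of at most $k$* retained *memory elements such that, in every MDP of $\mathfrak M$, the memory is surely a retained element at the times $0,\ell,2\ell,\dots$*

**Definition 2.** *A strategy has* loss $\varepsilon$ *and* start-up regret $\tau$ *if in every MDP of $\mathfrak M$*

- *(a) $\Pr[\mathbf{MP}\ge\mathbf{Val}-\varepsilon]=1$, and*
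- *(b) the regret $t\cdot\mathbf{Val}-\mathrm E[r_0+\dots+r_{t-1}]$ is at most $\varepsilon t+\tau$ for all $t$.*

*We write $\mathbf{Loss}(m,k,\tau)$ for the infimum of such $\varepsilon$ over the $k$-forgetful strategies with at most $m$ memory elements.*

For $\tau=\infty$ only (a) remains, which is the guarantee of Křetínský et al. (2020). We allow real transition probabilities. For a fixed topology both conditions are closed in $P$, so restricting to rational ones changes nothing.

## 3 COMPARING POLICIES IN BOUNDED TIME

Simulating a policy for a fixed time gives a biased estimate of its mean payoff. Exact sampling (Propp and Wilson, 1998) removes the bias, but its running time is unbounded and does not fit a fixed schedule. We avoid both problems by expanding the mean payoff over cycles.

A *labelled cycle* of a policy $\pi$ is a simple cycle on $Q$, possibly a loop, with a possible reward value on each edge. Its *weight* is the probability of observing exactly these states and rewards when playing $\pi$ from a designated first state of the cycle.

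Let $\Gamma$ range over the non-empty sets of state-disjoint labelled cycles. Write $\mathrm{len}(\Gamma)$ for the total length, $\mathrm{rew}(\Gamma)$ for the total reward and $\mathrm{wt}(\Gamma)$ for the product of the weights. Define
$$Z_\pi=\sum_\Gamma(-1)^{|\Gamma|+1}\mathrm{len}(\Gamma)\,\mathrm{wt}(\Gamma),\qquad G_\pi=\sum_\Gamma(-1)^{|\Gamma|+1}\mathrm{rew}(\Gamma)\,\mathrm{wt}(\Gamma).$$
Both are affine in each row $P(\cdot|q,a)$.

**Lemma 1.** *If $\pi$ is unichain, then $Z_\pi\ge\mathbf p_{\min}^{\,n-1}$ and $G_\pi=Z_\pi g_\pi$. Otherwise $Z_\pi=G_\pi=0$.*

*Proof.* Let $\Xi(z)$ be the matrix with entries $P(q'|q,\pi(q))\,e^{zR(q,\pi(q),q')}$. Expanding the determinant over permutations gives
$$\det(I-\Xi(z))=1+\sum_\Gamma(-1)^{|\Gamma|}\mathrm{wt}(\Gamma)\,e^{z\,\mathrm{rew}(\Gamma)}.$$
Differentiating at $0$ gives $G_\pi=\mathrm{tr}\big(\mathrm{adj}(I-\Xi(0))\,\Xi'(0)\big)$.

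Let $t(q)$ be the sum, over the spanning trees directed towards $q$, of the product of their edge probabilities. By the Markov chain tree theorem (see Leighton and Rivest, 1986), every row of the adjugate equals $t$. The vector $t$ is a positive multiple of the stationary distribution if $\pi$ is unichain, and is zero otherwise.

Hence $G_\pi=\sum_q t(q)\bar r(q)$, where $\bar r(q)$ is the expected one-step reward. The same computation with all rewards equal to $1$ gives $Z_\pi=\sum_qt(q)$. ∎

**Lemma 2.** *For all policies $\pi,\pi'$ there is a routine $\mathrm{Duel}(\pi,\pi')$ that takes a fixed number $O(1)$ of steps, uses $O(1)$ memory elements, and returns $\xi\in\{-1,0,1\}$. In every MDP of $\mathfrak M$ and from every state,*
$$\Pr[\xi=\pm1]=\tfrac\theta2(1\pm x),\qquad x=x(\pi,\pi')=\eta\,(G_{\pi'}Z_\pi-G_\pi Z_{\pi'}).$$
*Here $|x|\le\frac12$, and $\theta,\eta=\Omega(1)$ depend only on the MDP.*

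*Proof.* To *go to* $q$, play uniformly random actions until $q$ is reached, and fail if this takes more than $n$ steps. This succeeds with probability $\Omega(1)$.

Fix a cyclic order on $Q$. A *tour* goes to all states in this order and ends where it began. At each state $q$ it performs one local task, which either fails or ends in $q$. If the tasks succeed with probabilities $y_q$, then the tour succeeds with probability $\zeta\prod_qy_q$. The factor $\zeta=\Omega(1)$ is a product around the cyclic order, so it does not depend on the starting state.

By Lemma 1's definitions, if $D$ is a common denominator of the possible rewards, we can write
$$D\,(G_{\pi'}Z_\pi-G_\pi Z_{\pi'})=\sum_{i=1}^I s_i\,\mathrm{wt}_i ,$$
where $s_i=\pm1$ and $\mathrm{wt}_i$ is a product of weights of labelled cycles. The list of terms does not depend on the MDP. Choose a constant $B$ such that $I\le2^{B-2}$ for all $\pi,\pi'$. The routine makes two tours.

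- The first tour produces $B$ fair bits by the trick of von Neumann (1951). By non-triviality, some state has two actions $a,a'$. To produce a bit there, do the following twice: play $a$ or $a'$ with equal probability, then go back to that state. Fail unless the two actions differ. The two successful outcomes are equally likely. Let $\theta$ be the success probability of this tour. If it fails, return $0$.
- The bits give a uniform index $i\le2^{B-1}$ and an independent fair sign. If $i\le I$, make a second tour. Its task at $q$ is to traverse those cycles of $\mathrm{wt}_i$ whose first state is $q$, failing at any unexpected state or reward. If this tour succeeds, return $s_i$. If it fails, or if $i>I$, return the fair sign.

Given that the first tour succeeds, the mean of $\xi$ is $2^{1-B}\zeta\sum_is_i\mathrm{wt}_i$. This gives the claim with $\eta=2^{1-B}\zeta D$. The routine has bounded length, so it can store its entire history and be padded to a fixed length. ∎

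By Lemma 1, if both policies are unichain, then $x$ has the sign of $g_{\pi'}-g_\pi$ and $|x|\ge c|g_{\pi'}-g_\pi|$. Otherwise $x=0$. Since the law of $\xi$ does not depend on the starting state, successive duels are independent.

**Matches.** Fix an integer $K\ge1$ and a constant lower bound $\theta_0>0$ for $\theta$. The routine $\mathrm{Match}(\pi,\pi')$ adds up $\lceil2K^2/\theta_0\rceil$ duels and freezes the sum once it reaches $\pm K$. The challenger $\pi'$ *wins* if the sum is frozen at $+K$. A match takes $O(K^2)$ steps and uses $O(K)$ memory elements per step.

**Lemma 3.** *Let $w$ be the probability that the challenger wins. There is $w_0\in[\frac14,\frac12]$, independent of $\pi,\pi'$, such that:*

1. *$w\le w_0e^{Kx}$;*
2. *$w\ge w_0$ if $x\ge0$;*
3. *$1-w\le1/(Kx)$ if $x>0$.*

*Proof.* Let $w_0$ be the winning probability for $x=0$. In that case the expected number of duels needed to reach $\pm K$ is $K^2/\theta$. Markov's inequality and symmetry give $w_0\in[\frac14,\frac12]$.

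Up to freezing, a winning sequence has some number $y$ of outcomes $-1$ and $y+K$ outcomes $+1$. Its likelihood ratio against $x=0$ is $(1+x)^K(1-x^2)^y\le e^{Kx}$, which proves item 1. Winning is monotone in every outcome, which proves item 2.

For $x>0$, item 1 and symmetry show that the sum freezes at $-K$ with probability at most $e^{-Kx}/2\le1/(2Kx)$. By Wald's identity, reaching $\pm K$ takes at most $K/(\theta x)$ duels in expectation. So the match ends unfrozen with probability at most $1/(2Kx)$. ∎

**Surveys.** A *survey* plays uniformly random actions and records the set of transitions seen. It *certifies* $\pi$ if the recorded transitions of $\pi$ contain a spanning tree directed towards some state. Certified policies are unichain.

The expected time to see every transition is $O(1)$. Hence a survey of suitable constant length certifies all unichain policies with probability at least $\frac12$. A survey of length $K$ does so with probability $1-O(1/K)$.

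## 4 FORGETFUL LEARNING WITH LITTLE MEMORY

### 4.1 FORGETTING EVERYTHING

The strategy $\sigma_K$ never builds a model. Each episode has two phases and ends by resetting the memory.

- **Explore:** Run a survey of length $K$. Then go through the certified policies of $\Pi$, keeping a champion, which is replaced whenever the next policy wins a match against it. Pad this phase to a fixed length $O(K^2)$.
- **Exploit:** Follow the champion for $K^3$ steps. If no policy was certified, follow any policy.

**Theorem 1.** *For all $k\ge1$ and $\tau\ge m^5$ we have $\mathbf{Loss}(m,k,\tau)=O(m^{-1/3})$.*

*Proof.* Including its clock, $\sigma_K$ has $O(K^2)\cdot O(K)+K^3\cdot O(1)=O(K^3)$ memory elements.

Consider a match between policies whose mean payoffs differ by $\Delta>0$. By Lemma 3, the worse one is kept with probability $O(1/(K\Delta))$. So each match costs $O(1/K)$ in expectation, and so does the possibility of an incomplete survey. There are fewer than $N$ matches, so the final champion is within $O(1/K)$ of $\mathbf{Val}$ in expectation.

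By (F3), an episode has expected regret $O(K^2)$ from every starting state. This gives (b) with loss $O(1/K)$ and start-up regret $O(K^3)$. Every recurrent class of configurations contains the start of an episode, so (a) follows too. Take $K=\Theta(m^{1/3})$. ∎

### 4.2 RETAINING A POLICY AND A SCORE

The strategy $\sigma_{K,j,S}$ has positive integer parameters $K,j,S$. It retains either an *incumbent* $\pi\in\Pi$, or a triple $(\pi,\pi',s)$ with a *score* $0<s<S$. We identify $(\pi,\pi',0)$ with $\pi$, and $(\pi,\pi',S)$ with $\pi'$. There are $N+N^2(S-1)$ retained elements, and for $S=1$ only the policy is retained.

Put $\rho=4^{-j}/(jKS^3)$. The strategy starts with an arbitrary incumbent.

- **Exploit:** An episode that starts from $\pi$ follows $\pi$ and retains $\pi$, with one exception. In each of the first $n$ steps, if another action is available, such an action is played with probability $\rho$. This launches a *challenge*.
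- **Explore:** Once a challenge is launched, run a survey of constant length. Draw $\pi'\in\Pi$ using the signs of $\lceil\log_2N\rceil$ calls of $\mathrm{Duel}(\pi,\pi)$. Give up if a call returns $0$, the index is out of range, or $\pi'$ is not certified. Otherwise play $\mathrm{Match}(\pi,\pi')$ $j$ times. Retain $(\pi,\pi',1)$ if $\pi'$ wins all $j$ matches, and retain $\pi$ in all other cases.
- **Continue:** An episode that starts from $(\pi,\pi',s)$ plays $\mathrm{Match}(\pi,\pi')$ $j$ times and then $\mathrm{Match}(\pi',\pi)$ $j$ times. Add $1$ to $s$ if $\pi'$ wins the whole first series. Subtract $1$ if $\pi$ wins the whole second series.

All episodes are padded to a common length $\ell=O(jK^2)$. Including the clock, there are $O(SjK^3)$ memory elements.

**Theorem 2.** *For all $N\le k\le m$ and $m^5\le\tau\le\infty$,*
$$\mathbf{Loss}(m,k,\tau)=O\big(1/m+(mk^2\log^2\tau)^{-1/3}\big).$$

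*Proof.* **One challenge.** Let $u$ and $u'$ be the winning probabilities in $\mathrm{Match}(\pi,\pi')$ and $\mathrm{Match}(\pi',\pi)$. The score is a lazy random walk whose odds of falling against rising are
$$z=\frac{u'^{\,j}(1-u^j)}{u^j(1-u'^{\,j})}.$$
By the gambler's ruin formula, a drawn and certified $\pi'$ eventually becomes the incumbent with probability
$$\phi(\pi,\pi')=\frac{u^j}{1+z+\dots+z^{S-1}}.$$

Put $\phi_0=w_0^j/S$ and $x=x(\pi,\pi')$. If $x\ge0$, then $u\ge w_0\ge u'$, so $z\le1$. If $x<0$, then $u\le w_0e^{-K|x|}$ and $u'\ge w_0$, so $z\ge e^{jK|x|}$. The denominator is always at least $Sz^{(S-1)/2}$. Hence
$$\phi\ge\phi_0\quad\text{if }x\ge0,\qquad\qquad\phi\le\phi_0\,e^{-jKS|x|/2}\quad\text{if }x<0.\tag{2}$$

The score moves with probability at least $4^{-j}/2$ per episode, and it is absorbed after at most $S^2$ moves in expectation. So a challenge lasts $O(S^24^j)$ episodes in expectation.

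**Launching.** From every state, a state with two actions is reached within $n-1$ steps with probability $\Omega(1)$. Indeed, a shortest path to such a state offers no choices on the way.

Now condition on any history after which an episode starts from $\pi$. The probability that this episode launches a challenge that $\pi'$ eventually wins is $\Theta(\rho\,\phi(\pi,\pi'))$ if $\pi'$ is unichain, and $0$ otherwise.

**Time spent with each incumbent.** Among the first $I$ episodes, let $I_\pi$ be the expected number that start from $\pi$. For any $\Pi'\subseteq\Pi$, the successful challenges that enter $\Pi'$ and those that leave it alternate. So among the challenges launched in these episodes, exits exceed entries by at most one.

Let $\pi^*\in\Pi$ be optimal and unichain. By (2), $\phi(\pi,\pi^*)\ge\phi_0$ for every $\pi$.

First let $\Pi'$ consist of the policies that are not unichain. This set is never entered, so each of its members has $I_\pi=O(1/(\rho\phi_0))$.

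Next let $\pi$ be unichain with $\Delta=\mathbf{Val}-g_\pi>0$. The sorted mean payoffs of the unichain policies of $\Pi$ have a gap of size at least $\Delta/N$ between $g_\pi$ and $\mathbf{Val}$. Let $\Pi'$ consist of the policies below this gap and those that are not unichain. Comparing exits with entries and using (2) gives
$$c\rho\phi_0I_\pi\le1+O\big(I\rho\phi_0e^{-cjKS\Delta}\big).$$
Since $\Delta e^{-cjKS\Delta}=O(1/(jKS))$, we obtain
$$\Delta\, I_\pi=O\Big(\frac I{jKS}+\frac1{\rho\phi_0}\Big).$$

**Regret.** In expectation, $O(\rho I)$ challenges are launched, and they occupy $O(\rho IS^24^j)=O(I/(jKS))$ episodes. Between challenges the strategy follows its incumbent. By (F3), such a stretch costs $\mathbf{Val}-g_\pi$ per step plus $O(1)$ if $\pi$ is unichain. Otherwise it costs at most $1$ per step. Taking $I=\lceil t/\ell\rceil$, the regret after $t$ steps is
$$O\Big(\frac t{jKS}+\frac\ell{\rho\phi_0}\Big)=O\Big(\frac t{jKS}+j^2K^3S^416^j\Big).$$
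This holds for every initial incumbent and state. Challenges end almost surely, so every recurrent class contains such a starting configuration. Hence (a) also holds with loss $O(1/(jKS))$.

**Parameters.** Let $m'=cm$, with $c\le1$ so small that $SjK^3\le m'$ guarantees at most $m$ memory elements. Put
$$j=\Big\lfloor\min\big\{\tfrac1{10}\log_{16}\tau,\ m'\big\}\Big\rfloor,\qquad S=\Big\lfloor\min\big\{1+\tfrac{k-N}{N^2},\ \tfrac{m'}j\big\}\Big\rfloor,\qquad K=\Big\lfloor\big(\tfrac{m'}{jS}\big)^{1/3}\Big\rfloor.$$
The strategy is $k$-forgetful, and its start-up regret is $O(m^4\tau^{1/10})\le\tau$. Finally, $jS=\Theta(\min\{m,k\log\tau\})$ and $jKS=\Theta\big((m(jS)^2)^{1/3}\big)$. ∎

## 5 SENSITIVITY OF MARKOV CHAINS

Consider a finite Markov chain with matrix $\Xi$, a set $W$ of transient states, an initial state $v_0\in W$, and two further absorbing states $\top$ and $\bot$. Let $h(v)$ be the probability of reaching $\top$ from $v$, and let $\mathrm{vis}(v)$ be the expected number of visits to $v$. Along a run, $h$ is a martingale. Define
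$$d(v)=\sum_{v'}\Xi(v,v')\,|h(v')-h(v)|,\qquad V=\sum_{v\in W}\mathrm{vis}(v)\,d(v).$$

The quantity $V$ bounds how fast the chain can react to a change of its probabilities. Suppose that $\Xi$ depends smoothly on a parameter $\delta$, with $|\partial_\delta\Xi|\le\Lambda\Xi$ entrywise. Differentiate $h=\Xi h$ and use that the rows of $\partial_\delta\Xi$ sum to zero. This gives
$$|\partial_\delta h(v_0)|=\Big|\sum_{v\in W}\mathrm{vis}(v)\sum_{v'}\partial_\delta\Xi(v,v')\,\big(h(v')-h(v)\big)\Big|\le\Lambda V.\tag{3}$$

We first treat a part of the chain that has no cycles. Self-loops count as cycles.

**Lemma 4.** *Let $W'\subseteq W$ span no cycle. Start the chain in $u\in W'$ and stop it at the first state $X\notin W'$. Let $\mu(v)$ be the probability of visiting $v$ before stopping. Suppose that $\omega\ge\mathrm E|h(X)-h(u)|$, and that $U\subseteq W'$ satisfies $|h(v)-h(u)|\le\omega$ for all $v\in U$. Then*
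$$\sum_{v\in U}\mu(v)\,d(v)\le6\,\omega\,|U|^{1/3}.$$

*Proof.* List $W'$ in topological order as $v_1,\dots,v_r$. Put $Y_0=u$. If $Y_{i-1}=v_i$, obtain $Y_i$ by one step of the chain, and otherwise put $Y_i=Y_{i-1}$. Then $h(Y_i)$ is a martingale, $Y_r=X$, and $\Pr[Y_{i-1}=v_i]=\mu(v_i)$.

Let $Y'$ be an independent copy of $Y$. The process $|h(Y_i)-h(Y_i')|$ is a submartingale with final expectation at most $2\omega$. If both copies are in $v_i$ before step $i$, its value is $0$, and by Jensen's inequality its next value has expectation at least $d(v_i)$. Hence
$$\sum_{v\in W'}\mu(v)^2d(v)\le2\omega.\tag{4}$$

Let $\varphi$ be the convex $C^1$ function with $\varphi(h(u))=\varphi'(h(u))=0$ whose second derivative is $1$ within distance $2\omega$ of $h(u)$ and $0$ elsewhere. It is $2\omega$-Lipschitz, so $\mathrm E\varphi(h(X))\le2\omega^2$.

No step decreases $\varphi(h)$ in expectation. For $v\in U$ we have $\varphi''=1$ within distance $\omega$ of $h(v)$. By Jensen's inequality, a step from $v$ therefore increases $\varphi(h)$ in expectation by at least $\int_0^{d(v)}\min\{y,\omega\}\,dy$. Hence
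$$\sum_{v\in U}\mu(v)\,d(v)\min\{d(v),\omega\}\le4\omega^2.\tag{5}$$

By (5), the states of $U$ with $d(v)>\omega$ contribute at most $4\omega$. For the others, write $\mu d=(\mu^2d)^{1/3}(\mu d^2)^{1/3}$. By Hölder's inequality, (4) and (5), they contribute at most $(2\omega\cdot4\omega^2\cdot|U|)^{1/3}=2\omega|U|^{1/3}$. ∎

With cycles, a state may be visited exponentially often, so summing Lemma 4 over successive episodes gives too weak a bound. We instead group the states by their value of $h$. As long as $h$ avoids the values of the states that meet all cycles, the run is acyclic.

**Theorem 3.** *Suppose that some $\kappa$ states meet every cycle in $W$, and that the expected absorption time is at most $2^J$, where $J\ge1$ is an integer. Then*
$$V\le\min\Big\{|W|,\ \ 48\big(|W|\,(\kappa+2)^2J^2\big)^{1/3}+\kappa+4\Big\}.$$

*Proof.* For $z\in[0,1]$, define
$$e_z(v)=\sum_{v'}\Xi(v,v')\,|h(v')-z|-|h(v)-z|\ \ge0.$$
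This is the drift of $|h-z|$ at $v$. Since $|h-z|$ stays in $[0,1]$, and by the triangle inequality,
$$\sum_{v\in W}\mathrm{vis}(v)\,e_z(v)\le1,\qquad\qquad d(v)\le e_z(v)+2|h(v)-z|.\tag{6}$$
Taking $z=h(v)$ gives $\mathrm{vis}(v)d(v)\le1$ for every $v$. Thus $V\le|W|$.

Let $\Sigma$ consist of $0$, $1$ and the values of $h$ at the $\kappa$ given states. By (6), the states whose value is within $2^{-J}$ of $\Sigma$ contribute at most $|\Sigma|+2\cdot2^{-J}2^J\le\kappa+4$ to $V$.

For every other state, the distance from $h(v)$ to $\Sigma$ lies in $(2^{-i-1},2^{-i}]$ for some $1\le i<J$. For a given $i$, these values are covered by $8|\Sigma|$ intervals of length $\beta=2^{-i-3}$. So the remaining states can be partitioned into at most $8|\Sigma|J$ groups. Within a group, all values are within $\beta$ of each other and farther than $4\beta$ from $\Sigma$.

Fix a group $U$, and let $z$ be the value of one of its states. An *excursion* begins when the run visits some $u\in U$ while no excursion is in progress. It ends at the first state $X$ with $|h(X)-h(u)|\ge4\beta$. Excursions are disjoint in time, and they contain every step taken from $U$.

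The set $W'=\{v:|h(v)-h(u)|<4\beta\}$ contains $U$ and contains no state with a value in $\Sigma$. So it consists of transient states and spans no cycle. Put
$$\omega_u=\mathrm E_u|h(X)-h(u)|\ge4\beta .$$
By Lemma 4, an excursion from $u$ collects in expectation at most $6\omega_u|U|^{1/3}$ of $d$ at states of $U$. On the other hand, the expected sum of $e_z$ along the same excursion is
$$\mathrm E_u|h(X)-z|-|h(u)-z|\ \ge\ \omega_u-2\beta\ \ge\ \omega_u/2 .$$
Summing over all excursions by the strong Markov property, and using (6), we get
$$\sum_{v\in U}\mathrm{vis}(v)\,d(v)\le12\,|U|^{1/3}\sum_{v\in W}\mathrm{vis}(v)\,e_z(v)\le12\,|U|^{1/3}.$$
The groups are disjoint. By concavity, together they contribute at most $12\,(8|\Sigma|J)^{2/3}|W|^{1/3}$. ∎

## 6 OPTIMALITY OF THE STRATEGIES

### 6.1 ALL NON-TRIVIAL CLASSES

We first show that in every non-trivial class the value function has a corner.

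**Lemma 5.** *There are $\gamma,\delta_0>0$ and MDPs in $\mathfrak M$ with a common topology, a common reward function and probabilities $P_\delta=P_0+\delta H$ for $|\delta|\le\delta_0$, whose values satisfy*
$$\mathbf{Val}(\delta)+\mathbf{Val}(-\delta)-2\,\mathbf{Val}(0)\ge\gamma\delta\qquad(0\le\delta\le\delta_0).$$

*Proof.* Fix a topology and a reward function that witness non-triviality. The admissible $P$ form a product of simplices, one for each row. By (F1) and Lemma 1, $\mathbf{Val}$ is the maximum of the rational functions $G_\pi/Z_\pi$ over the unichain policies.

Call $P$ *generic* if distinct functions among these take distinct values at $P$. Almost every $P$ is generic. No single function is maximal everywhere, so by continuity two distinct functions are maximal on sets of positive measure.

For almost every pair $P,P'$, every way of mixing their rows gives a generic point. Choose such a pair with different maximal functions, and change one row at a time. This yields two generic points that differ in a single row and have different maximal functions.

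On the segment between these points, each function is a ratio of affine functions, and none is maximal throughout. So at some interior point $P_0$ the maximum passes from a function $g$ to a function $g'$ that differs from $g$ on the segment. The numerator of $g'-g$ is a nonzero polynomial of degree at most two that changes sign at $P_0$. Its root there is therefore simple, and the right derivative of $\mathbf{Val}$ strictly exceeds the left derivative. ∎

**Theorem 4.** *For all $1\le k\le m$ and $m^5\le\tau\le\infty$,*
$$\mathbf{Loss}(m,k,\tau)=\Omega\big(1/m+(mk^2\log^2\tau)^{-1/3}\big).$$

*Proof.* Take a $k$-forgetful strategy with at most $m$ memory elements, loss $\varepsilon$ and start-up regret $\tau$. Run it in the MDPs of Lemma 5. Let $b$ satisfy (F2) for $P_0$, and put
$$f(q,a)=\sum_{q'}H(q'|q,a)\big(R(q,a,q')+b(q')\big).$$
Under $P_\delta$, every step satisfies
$$\mathrm E[r_t+b(q_{t+1})-b(q_t)]\le\mathbf{Val}(0)+\delta\,\mathrm E f(q_t,a_t).$$

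For $\lambda\in(0,1)$, let $\bar r(\delta)$ and $\bar f(\delta)$ be the averages of $\mathrm Er_t$ and $\mathrm Ef(q_t,a_t)$ with weights $\lambda(1-\lambda)^t$. Averaging the last inequality gives
$$\bar r(\delta)\le\mathbf{Val}(0)+\delta\bar f(\delta)+O(\lambda).$$

Suppose first that $\tau<\infty$, and take $\lambda=\tau^{-2}$. Summation by parts turns (b) into $\bar r(\delta)\ge\mathbf{Val}(\delta)-\varepsilon-\lambda\tau$. Combining both bounds at $\delta$ and at $-\delta$ with Lemma 5, we get
$$2\varepsilon\ \ge\ \gamma\delta-\delta\big(\bar f(\delta)-\bar f(-\delta)\big)-O(1/\tau).\tag{7}$$

It remains to show that $\bar f$ changes slowly. Stop the chain of configurations with probability $\lambda$ before each step. Upon stopping in a configuration with state $q$, draw the strategy's action $a$. Move to $\top$ with probability $\frac12+f(q,a)/(2\|f\|_\infty+1)$, and otherwise to $\bot$. Then $\bar f(\delta)$ is a fixed affine function of $h(v_0)$, and (3) applies with $\Lambda=\|H\|_\infty/\mathbf p_{\min}$.

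This chain has at most $mn$ transient states, and its expected absorption time is $\tau^2$. Every cycle contains a configuration whose memory element is retained, since otherwise a run could follow that cycle across the end of an episode. So at most $kn$ states meet all cycles. By Theorem 3,
$$|\partial_\delta\bar f|=O(V^*),\qquad V^*=\min\big\{m,\ (mk^2\log^2\tau)^{1/3}\big\}.$$
Choose $\delta=c/V^*\le\delta_0$, with $c$ so small that $\bar f(\delta)-\bar f(-\delta)\le\gamma/2$. Since $1/\tau\le m^{-5}=o(\delta)$, inequality (7) gives $\varepsilon=\Omega(1/V^*)$.

Now let $\tau=\infty$. As $\lambda\to0$, the average $\bar r(\delta)$ tends to the expected mean payoff, which is at least $\mathbf{Val}(\delta)-\varepsilon$ by (a). The bound $V\le mn$ holds for every $\lambda$. The same argument with $V^*=m$ gives $\varepsilon=\Omega(1/m)$. ∎

Theorems 2 and 4 together prove (1).

### 6.2 RETAINING LESS THAN A POLICY

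A strategy that erases its memory might still leave itself a message by ending the episode in a chosen state. Noise makes such messages unreliable.

**Definition 3.** *A strongly connected topology $T$ is* noisy *if some state $q^*$ is a successor of every available action and the only successor of none. The* footprint *of a policy $\pi$ is the set of pairs $(q,\pi(q))$ such that $q$ is reachable from $q^*$ under $\pi$. Let $N_T$ be the number of distinct footprints.*

**Theorem 5.** *Let $\mathbf p_{\min}<1/n$. Suppose that $\mathfrak M$ allows a noisy topology $T$ and the reward function that pays $1$ on transitions to $q^*$ and $0$ otherwise. Then for all $k<N_T$ and $m^5\le\tau\le\infty$,*
$$\mathbf{Loss}(m,k,\tau)=\Theta(m^{-1/3}).$$
*Moreover, $N_T=N$ if $T$ is the only topology in $\mathfrak M$, or if $T$ is the complete topology.*

The second case includes a learner that knows nothing about the topology.

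*Proof.* The upper bound is Theorem 1.

**The MDPs.** In $P_0$, every action leads to $q^*$ with probability $1/n$ and spreads the remaining probability evenly over its other successors. For a footprint $F$ and $0\le\delta\le1/n-\mathbf p_{\min}$, obtain $P_{F,\delta}$ by replacing $1/n$ with $1/n+\delta$ on the pairs in $F$.

All these MDPs are in $\mathfrak M$. The value of $P_{F,\delta}$ is $1/n+\delta$. In a recurrent class of configurations, the mean payoff falls short of this value by $\delta$ times the frequency of steps outside $F$.

Let $F\ne F'$ be footprints. There is a path of length less than $n$ from $q^*$, using only pairs of $F\cap F'$, to a state where $F$ and $F'$ prescribe different actions. Every step leads to $q^*$ with probability at least $\mathbf p_{\min}$. So under any strategy and after any history,
$$\Pr[\text{one of the next }n+1\text{ steps is outside }F\cap F']\ge\mathbf p_{\min}^{\,n}.\tag{8}$$

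**Few starting configurations.** Fix a $k$-forgetful strategy with at most $m$ memory elements. Its configuration graph is the same in all these MDPs. Take a recurrent class $\mathcal C$ and let $\ell'$ be its period. Let $\mathcal C_0$ be the cyclic class of some configuration of $\mathcal C$ that occurs at the start of an episode.

From that configuration, every member of $\mathcal C_0$ is reachable by a path whose length is a multiple of $\ell\ell'$. Hence all members of $\mathcal C_0$ have retained memory elements. In particular, at most $k$ of them have state $q^*$. Call these *anchors*.

For $u\in\mathcal C_0$, let $y_u(F,\delta)$ be the expected fraction of steps outside $F$ among the first $(n+1)\ell'$ steps from $u$ under $P_{F,\delta}$. Put $\gamma=\mathbf p_{\min}^{\,n}/(n+1)$. By (8),
$$y_u(F,0)+y_u(F',0)\ge\gamma\qquad\text{whenever }F\ne F'.$$
So each anchor has $y_u(F,0)<\gamma/2$ for at most one footprint. Since $k<N_T$, some footprint $F$ has $y_u(F,0)\ge\gamma/2$ for all anchors $u$.

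**The anchors cannot react.** For $t<(n+1)\ell'$, the probability that step $t$ from $u$ is outside $F$ is an absorption probability in an acyclic chain on pairs of a time and a configuration. Only one cyclic class is possible at each time. This chain therefore has at most $(n+1)|\mathcal C|=O(m)$ transient states.

Lemma 4 with $\omega=1$ and (3) give $|\partial_\delta y_u(F,\delta)|=O(m^{1/3})$. For $\delta=cm^{-1/3}$ with $c$ small enough, every anchor still has $y_u(F,\delta)\ge\gamma/4$.

The frequency of steps outside $F$ in $\mathcal C$ is the average of $y_u(F,\delta)$ under the stationary distribution conditioned on $\mathcal C_0$. This distribution is invariant under $\ell'$ steps, so it gives the anchors mass at least $\mathbf p_{\min}$. The class $\mathcal C$ is reached with positive probability. Hence (a) forces
$$\varepsilon\ge\delta\,\mathbf p_{\min}\gamma/4=\Omega(m^{-1/3}).$$

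**The threshold.** For $\delta>0$, only policies with footprint $F$ are optimal in $P_{F,\delta}$. Thus $N\ge N_T$. If $T$ is the only topology, then every policy is unichain and its mean payoff depends only on its footprint, so $N\le N_T$. If $T$ is complete, then $N_T$ is the number of all policies, and again $N\le N_T$. ∎

**Example.** Take two states with two actions each, an unknown topology, unknown rewards in $\{0,1\}$ and $\mathbf p_{\min}<\frac12$. Then $N=4$. Almost-sure $\varepsilon$-optimality takes $\Theta(\varepsilon^{-3})$ memory elements if one, two or three elements may be retained. It takes $\Theta(\varepsilon^{-1})$ elements if four may be retained, but the start-up regret of such a strategy is exponential in $1/\varepsilon$. Without scheduled forgetting, $\Theta(\varepsilon^{-1})$ elements suffice with polynomial start-up regret.

## 7 CONCLUSION

Forgetting on schedule is paid for in memory or in time. Once a policy can be retained, the retained information and the start-up regret affect the optimal loss only through the product $k\log\tau$. In noisy MDPs, retaining anything less cubes the number of memory elements, however much time is allowed.

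The results concern strongly connected MDPs, and the upper bounds assume finitely many possible reward values. We count all memory elements, including the episode clock, but not the precision of the action probabilities. The constants grow at least exponentially with the size of the MDP, and we have not optimized them. For topologies that are not noisy and $k<N$, Theorems 1 and 4 leave a gap. Closing it requires measuring how much information a strategy can store in the state of the MDP itself.

## References

Berg, T., Ordentlich, O., and Shayevitz, O. (2023). Statistical inference with limited memory: A survey. arXiv:2312.15225.

Braverman, M., Garg, S., and Zamir, O. (2021). Tight space complexity of the coin problem. In *FOCS*. Also ECCC TR21-083.

Cover, T. M. and Hellman, M. E. (1970). The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inf. Theory*, 16(2):185–195.

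Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.*, 41(3):765–782.

Křetínský, J., Michel, F., Michel, L., and Pérez, G. A. (2020). Finite-memory near-optimal learning for Markov decision processes with long-run average reward. In *UAI*, PMLR 124.

Křetínský, J., Pérez, G. A., and Raskin, J.-F. (2018). Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. In *CONCUR*, pages 8:1–8:18.

Leighton, F. T. and Rivest, R. L. (1986). Estimating a probability using finite memory. *IEEE Trans. Inf. Theory*, 32(6):733–742.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 65:109–120.

Paterson, M., Peres, Y., Thorup, M., Winkler, P., and Zwick, U. (2009). Maximum overhang. *Amer. Math. Monthly*, 116(9):763–787.

Propp, J. G. and Wilson, D. B. (1998). How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms*, 27(2):170–217.

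Puterman, M. L. (2005). *Markov Decision Processes*. Wiley-Interscience.

Robbins, H. (1956). A sequential decision problem with a finite memory. *Proc. Natl. Acad. Sci. USA*, 42(12):920–923.

von Neumann, J. (1951). Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12:36–38.
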